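# A Lindeberg–Feller Theorem for Bayesian Mixed Effects Binomial Regression with General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations for the latent effects of a mixed model are usually justified by independent clusters or by large cluster sizes. We prove one that needs neither. The model is binomial regression with logit link and normal latent effects, and the only restriction on the design is a bound on the prior variance of each linear predictor. Consider a linear or quadratic statistic of the latent effects, with gradient of order one and small Hessian. For any data, it is close to normal under the exact posterior whenever its posterior covariance with every linear predictor is small. The error bound decays logarithmically and is free of the dimension and the sample size. The covariance condition is also necessary for normality to survive one additional Bernoulli observation.

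We apply this to the sufficient reduction for any fixed number of variance components, each with a growing number of effects. Under a moment bound, and for every such design, the reduction is nearly normal after conditioning on a few linear predictors. Their expected number depends on the accuracy but not on the size of the model. An example with three crossed factors shows that the conditioning cannot always be omitted. The covariance condition also yields a locally quadratic marginal likelihood, and a Bernstein–von Mises theorem when the posterior concentrates at the complete data rate.

**Keywords:** central limit theorem, crossed random effects, generalized linear mixed models, Stein's method, sufficient reduction.

## 1 Introduction

Generalized linear mixed models (GLMMs) describe dependent counts through a vector of latent effects, whose dimension often grows with the data. The parameters of the latent distribution see this vector only through a few linear and quadratic statistics. Berman, Johnson and Shen (2023) call these statistics the sufficient reduction (SR), and they propose drawing it from a normal distribution inside a Gibbs sampler. Their justification has two stages. The latent effects become normal when all cluster sizes grow and the number of clusters is fixed, and the SR of an exactly normal vector becomes normal when the number of clusters grows. They leave general GLMMs and further hierarchies as an open direction.

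The question matters beyond computation, because the conditional moment generating function of the SR determines the marginal likelihood. Yee et al. (2002) and Su and Johnson (2006) derived joint normal limits from conditional ones. Ascolani and Zanella (2024) proved a central limit theorem for the exact SR in two-level models, where the effects are conditionally independent. Crossed effects destroy this independence. For that case there are consistency results (Jiang, 2013; Bellio et al., 2025) and limit distributions for particular two-way layouts (Lyu et al., 2024, for linear models; Jiang, 2025, for GLMMs).

Other normal approximations for dependent high-dimensional distributions need additional structure. Katsevich (2023) approximates the whole logistic posterior when the squared dimension is small relative to the sample size. Sáenz and Sur (2026) describe posterior marginals for independent Gaussian covariates. Lee et al. (2025) prove a central limit theorem for linear statistics in Bayesian linear regression, under high temperature and mean field conditions on the design. The last two papers allow non-normal priors, which we do not. For general log-concave distributions, Klartag (2007) shows that most projections are nearly normal, but this does not decide the question for a specified statistic.

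We consider the model

$$
Y_i\mid v\overset{\perp}{\sim}\text{Bin}(n_i,p_i),\quad \text{logit}(p_i)=\eta_i=o_i+z_i'v,\quad v\sim N_k(0,I),\quad |z_i|\le B, \tag{1}
$$

for $i=1,\dots,n$. Any normal vector of effects is an affine function of such a $v$. Thus (1) contains nested, crossed, spatial and pedigree models, subject only to each $\eta_i$ having prior variance at most $B^2$. We place no restriction on $k$, $n$, the $n_i$, the offsets or the observed counts. In particular, the posterior may be strongly dependent and arbitrarily ill conditioned.

Our main result, Proposition 1, says that the classical principle of Lindeberg remains true in this generality: a statistic is nearly normal if no single linear predictor has appreciable influence on it. Ordinary covariance suffices to measure the influence. To our knowledge, no earlier central limit theorem covers (1) without structural or weak dependence assumptions on the design.

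Section 2 gives the theorem, its converse and the consequences for the SR. Section 3 examines particular designs, Section 4 extends the approximation to the marginal posterior, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Normal approximation

The full conditional of $v$ in (1) is $\mu(dv)\propto e^{-V(v)}dv$, where

$$
V(v)=\frac{|v|^2}{2}+\sum_{i=1}^n\big\{n_i\log(1+e^{\eta_i})-y_i\eta_i\big\}. \tag{2}
$$

Unless stated otherwise, moments are taken under $\mu$ with the data held fixed. For a matrix $A$, let $\|A\|_4=[\operatorname{tr}\{(AA')^2\}]^{1/4}$.

**Proposition 1.** *For every $B$ there is a constant $C=C(B)$ with the following property. Take any model (1) and any data. Let $f(v)$ be a polynomial of degree at most two, with Hessian $G$ and variance $\sigma^2$. Suppose that, for some $\varepsilon\in(0,1/2]$,*

$$
E|\nabla f|^4\le1,\qquad \|G\|_4\le\varepsilon,\qquad \max_i|\operatorname{cov}(f,\eta_i)|\le\varepsilon .
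$$

*Put $\omega(\varepsilon)=\{\log(1/\varepsilon)\}^{-1/3}$. Then for all real $t$,*

$$
\big|Ee^{\mathrm it(f-Ef)}-e^{-\sigma^2t^2/2}\big|\le C\,\omega(\varepsilon)\,t^2 .
$$

*If $\sigma>0$, the total variation distance between the law of $f$ and $N(Ef,\sigma^2)$ is at most $C\omega(\varepsilon)/\sigma^2$.*

The first assumption fixes the scale. The second is the usual requirement for normality of a quadratic form (de Jong, 1987), and it is needed even when there are no data. Both hold automatically for $f=c'v$ with $|c|=1$. The third is the Lindeberg condition.

The proof, in Section S1, follows the route of Chatterjee (2009) by showing that a Stein kernel is nearly constant. The kernel is built from the vector field $w$ of Helffer and Sjöstrand (1994), which Naddaf and Spencer (1997) used for central limit theorems on lattices. The difficulty is that our hypothesis controls only the *mean* of $w$. We approximate $w$ by an iteration that holds this mean fixed, and show that every iterate has a small derivative. Neither estimate depends on the condition number of the posterior.

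Call a sequence of statistics *asymptotically normal* if the bounded Lipschitz distance to the normal law with the same mean and covariance tends to zero. Singular normal laws are allowed. The next result is the counterpart of Feller's converse.

**Proposition 2.** *Consider a sequence of models (1) with a common $B$, arbitrary data, and polynomials $f$ of degree at most two with $E|\nabla f|^4$ bounded and $\|G\|_4\to0$. The following are equivalent.*

*(a) $\max_i|\operatorname{cov}(f,\eta_i)|\to0$.*

*(b) The statistic $f$ is asymptotically normal under $\mu$. It remains so after one Bernoulli observation with logit $\eta_i+o$ is added to the data, for every sequence of choices of $i$, $o$ and the outcome.*

### 2.2 Normal approximation with sufficient reduction

Now let the binomial counts have linear predictors

$$
\eta_i=o_i+x_i\alpha+Z_iu,\qquad u=(u_1',\dots,u_q')',\qquad u_g\overset{\perp}{\sim}N_{k_g}(X_g\beta_g,\tau_g^{-1}I). \tag{3}
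$$

Here $x_i$ and $Z_i$ are row vectors, and each $X_g$ has full column rank or is absent. Fix $\theta=(\alpha,\beta,\tau)$ and set $v_g=\sqrt{\tau_g}(u_g-X_g\beta_g)$, which puts (3) in the form (1). The standardized SR is the vector $\tilde T$ with blocks

$$
\tilde T_g=\Big((X_g'X_g)^{-1/2}X_g'v_g,\ \ \frac{|v_g|^2-k_g}{\sqrt{2k_g}}\Big).
$$

Given $\theta$, each block is a one-to-one function of the pair $(T_1,T_2)$ of Berman et al. (2023). We use three assumptions.

- **(A1)** The number $q$ and the dimension of $\theta$ are fixed, $|x_i|$ and $|Z_i|$ are uniformly bounded, and $k_*=\min_gk_g\to\infty$.
- **(A2)** $E|v_g|^2=O(k_g)$ for each $g$.
- **(A3)** $\max_i|\operatorname{cov}(\tilde T,\eta_i)|\to0$.

For data generated at $\theta$, (A2) holds in probability, since the average of $E|v_g|^2$ over the data is $k_g$. Assumption (A3) concerns the sensitivity of fitted values. Its quadratic part says that $\partial E(\eta_i\mid y,\theta)/\partial\tau_g=o(k_g^{1/2})$ uniformly in $i$.

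**Proposition 3.** *Assume (A1) and (A2).*

*(a) Under (A3), the exact full conditional of $\tilde T$ is asymptotically normal. Assumption (A3) holds, in particular, if $\min_iE\{n_ip_i(1-p_i)\}\to\infty$ at any rate.*

*(b) Without (A3), fix $\varepsilon\in(0,1/2]$. There is a rule that reveals linear predictors one at a time and stops after at most $C/\varepsilon^2$ of them on average, with the following property. Let $\mathcal F$ denote the revealed information, and let $m_{\mathcal F}$ and $\Sigma_{\mathcal F}$ be the mean and covariance of $\tilde T$ given $\mathcal F$. For all large $k_*$ and all $t$,*

$$
E\Big|E\big(e^{\mathrm it'\tilde T}\mid\mathcal F\big)-e^{\mathrm it'm_{\mathcal F}-t'\Sigma_{\mathcal F}t/2}\Big|\le C\,\omega(\varepsilon)\,|t|^2 .
$$

*The constant $C$ depends only on $\theta$ and the bounds in (A1) and (A2).*

Part (b) extends the SR idea to every design satisfying (A1). However many effects there are, a bounded expected number of linear predictors accounts for all but a prescribed amount of the non-normality. Propositions 2 and 3 are proved in Section S2.

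## 3 Analysis of particular designs

### 3.1 Designs that satisfy the condition

**Proposition 4.** *Assume (A1), and let the data be generated from (3) at $\theta$. Then (A3) holds in probability in each of the following cases.*

*(a) Small leverage: $n\to\infty$, the prior means of the $\eta_i$ are bounded, and for some $\gamma>0$,*

$$
\max_iZ_i\Big(I+\sum_ln_lZ_l'Z_l\Big)^{-1}Z_i'=O(n^{-\gamma}).
$$

*(b) Little replication: $\max_i\sum_j|Z_{ij}|$ is bounded, and $\max_j\sum_in_i|Z_{ij}|=O\{(\log k_*)^\gamma\}$ for some $0\le\gamma<2$.*

*(c) Two effects per count: every $Z_i$ has at most two nonzero entries, each equal to $\pm1$.*

*In (b) and (c) we also assume that the diagonal entries of $X_g(X_g'X_g)^{-1}X_g'$ are $O(1/k_g)$.*

Cases (a) and (b) allow any fixed number of crossed or nested factors. The leverages in (a) sum to at most $k$. So (a) covers designs with bounded prior means, leverages of a common order and $k\le n^{1-\gamma}$, well beyond the range $k^2\ll n$. The proof is in Section S3.

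### 3.2 A design for which normality fails

One might hope that (A3) is automatic for ordinary factorial designs. It is not, and "two" in case (c) cannot be replaced by "three".

**Proposition 5.** *There is a sequence of designs with three crossed factors that has the following properties. Each $\eta_i$ is the sum of one effect from each factor, all effects are independent $N(0,1)$, and all three numbers of levels tend to infinity. For data generated from this model, the bounded Lipschitz distance from the full conditional of $\tilde T_1$ to the set of all normal laws is bounded away from zero in probability.*

In the construction (Section S4), heavily replicated cells transmit the uncertainty in one linear predictor to a large group of observations, halving it at each step. The aggregate effect on the SR is of order one.

## 4 Extension to the marginal posterior

### 4.1 Model setup

Let $N=\sum_in_i$. Introduce a local parameter $h=(h_0,h_1)$ as follows. Replace $\alpha$ by $\alpha+h_0/\sqrt N$, and multiply the density of $u$ by $e^{h_1'\tilde T}$ before renormalizing. If $(h_{g1},h_{g2})$ is block $g$ of $h_1$, the second operation gives

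$$
\tau_g(h)=\tau_g\big(1-\sqrt{2/k_g}\,h_{g2}\big),\qquad 
\beta_g(h)=\beta_g+\frac{\sqrt{\tau_g}}{\tau_g(h)}(X_g'X_g)^{-1/2}h_{g1}. \tag{4}
$$

Bounded $h$ corresponds to the usual rates of estimation when $u$ is observed. Write $\Lambda(h)$ for the marginal likelihood.

To include $\alpha$ in the covariance condition, replace it by $\alpha+b/\sqrt N$ with an auxiliary vector $b\sim N(0,I)$. This is again a model (1). Let $\mu^+$ be its posterior and put $T^+=(b,\tilde T)$.

- **(A4)** $\max_i|\operatorname{cov}_{\mu^+}(T^+,\eta_i)|\to0$.

When the model has no $\alpha$, (A4) is (A3).

### 4.2 Normal approximation

**Proposition 6.** *Assume (A1), let the data be generated at $\theta$, and suppose that (A4) holds in probability.*

*(a) There are vectors $\Delta$ and symmetric matrices $\mathcal I$, bounded in probability, such that for each fixed $h$,*

$$
\log\{\Lambda(h)/\Lambda(0)\}=h'\Delta-h'\mathcal Ih/2+o_P(1).
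$$

*(b) Suppose also that $N\to\infty$, each $(X_g'X_g)^{-1}\to0$, the prior density is positive and continuous at $\theta$, and the posterior of $h$ is tight in probability. Then $\mathcal I$ is positive definite with probability tending to one. The total variation distance between the posterior of $h$ and $N(\mathcal I^{-1}\Delta,\mathcal I^{-1})$ tends to zero in probability.*

*Assumption (A4) holds in probability in case (a) of Proposition 4, and in case (b) of that proposition if $N\ge k_*$.*

Without $\alpha$, one can take $\Delta=E\tilde T$ and $\mathcal I=I-\operatorname{cov}(\tilde T)$. Tightness is an identifiability requirement and has to be checked separately. The proof is in Section S5.

## 5 Discussion

We have reduced normality of the SR in logistic mixed models to a condition on covariances, and shown that conditioning on a few linear predictors always repairs its failure. The constant in Proposition 1 is free of the $n_i$ and the offsets. The proposition therefore also holds for Poisson log-linear models, by letting $n_i\to\infty$ with offsets $o_i-\log n_i$ in a fixed design.

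Several questions remain. We do not know whether the logarithmic rate can be replaced by a power of $\varepsilon$. Our scaling gives no information about a statistic whose posterior standard deviation is much smaller than its gradient. We have not derived the sampling distribution of $\Delta$. Finally, an implementation needs the conditional mean and covariance of the SR. Their cost, and the long-run behavior of the resulting sampler, are not studied here.

## Supplementary Material

### S1 Proof of Proposition 1

We may take $B\ge1$. Constants $C$ in this section depend only on $B$. Put $W_i=n_ip_i(1-p_i)$ and

$$
H=\nabla^2V=I+\sum_iW_iz_iz_i',\qquad S(x)=\sum_iW_i(1-2p_i)(z_i'x)\,z_iz_i' .
$$

If $Ds$ denotes the Jacobian of a vector field $s$, then $D(Hs)=H\,Ds+S(s)$. The bound $|1-2p_i|\le1$ is the generalized self-concordance of the logistic loss (Bach, 2010).

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mu)$. For a matrix field $A$ and a vector field $s$, define

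$$
[A]=(E\|A\|_4^4)^{1/4},\qquad \rho(s)=[Ds\,H^{-1/2}],\qquad \|s\|_W=\Big\{E\sum_iW_i(z_i's)^4\Big\}^{1/4}.
$$

We use two standard facts about a density proportional to $e^{-U}$ with $\nabla^2U\succeq I$. The first is the inequality of Brascamp and Lieb (1976),

$$
\operatorname{var}(g)\le E\{\nabla g'(\nabla^2U)^{-1}\nabla g\}. \tag{BL}
$$

The second is Gaussian concentration: $Ee^{g-Eg}\le e^{\ell^2/2}$ for $\ell$-Lipschitz $g$ (Bakry et al., 2014, Chapter 5). Since $\log W_i$ is $B$-Lipschitz, it gives

$$
EW_i\cdot EW_i^{-1}\le\kappa:=e^{B^2}. \tag{S1}
$$

**Step 1: the field $w$.** Let $v_t$ be the diffusion with generator $\mathcal Lg=\operatorname{tr}(\nabla^2g)-\nabla V'\nabla g$, and let $P_t$ be its semigroup. The operator $\mathcal L$ is self-adjoint and nonpositive in $L^2(\mu)$. The derivative $J_t=\partial v_t/\partial v_0$ satisfies $\dot J_t=-H(v_t)J_t$. Hence $|J_tx|\le e^{-t}|x|$, and

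$$
\int_0^\infty|H(v_t)^{1/2}J_tx|^2\,dt=|x|^2/2. \tag{S2}
$$

For a fixed model, the derivatives of $V$ of order two and higher are bounded. By induction, all higher derivatives of the flow are $O(e^{-t})$. The field $w$ and the iterates $s_j$ below are therefore smooth, with derivatives of polynomial growth. This justifies the integrations by parts and shows that the norms we use are finite.

Set $w=\int_0^\infty\nabla P_tf\,dt$. It is the gradient of the solution of $-\mathcal L\phi=f-Ef$. Differentiating this equation, and integrating it by parts against a test function $g$, gives

$$
-\mathcal Lw+Hw=\nabla f,\qquad \operatorname{cov}(f,g)=E(w'\nabla g). \tag{S3}
$$

Thus $a:=Ew=\operatorname{cov}(f,v)$ satisfies $|z_i'a|\le\varepsilon$. Pairing the first equation with $w$ and using (BL),

$$
\|w\|^2\le E(w'Hw)\le E(w'\nabla f)=\sigma^2\le1 .
$$

By Cauchy–Schwarz, $(z_i'a)^2\le EW_i^{-1}\,E\{W_i(z_i'w)^2\}$. With (S1), this yields

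$$
\sum_i(EW_i)(z_i'a)^2\le\kappa\sigma^2,\qquad \|a\|_W^4\le\kappa\varepsilon^2 . \tag{S4}
$$

We also need a bound on $\mathcal Lw$. Put $Q=\operatorname{tr}\{(Dw)'H\,Dw\}$. Then

$$
|\operatorname{tr}\{(Dw)'S(w)\}|\le B\sum_iW_i|z_i'w|\,|(Dw)'z_i|\le B(w'Hw)^{1/2}Q^{1/2}.
$$

It follows that $\langle-\mathcal Lw,Hw\rangle=E[Q+\operatorname{tr}\{(Dw)'S(w)\}]\ge-B^2/4$. Taking squared norms in the first equation of (S3),

$$
\|\mathcal Lw\|^2\le1+B^2/2. \tag{S5}
$$

**Step 2: three inequalities.** For $\lambda\ge1$, let $R=\lambda(\lambda-\mathcal L)^{-1}=\int_0^\infty\lambda e^{-\lambda t}P_t\,dt$, acting componentwise. Put $C_1=4\sqrt\kappa$. For vectors $x$, and for smooth $g$ and $s$ with derivatives of polynomial growth, we claim that

$$
\|H^{-1/2}S(x)H^{-1/2}\|_4^4\le B^2\sum_iW_i(z_i'x)^4, \tag{S6}
$$

$$
E\{W_i(g-Eg)^4\}\le C_1^4\,E\{W_i|H^{-1/2}\nabla g|^4\}, \tag{S7}
$$

$$
[DRs]\le\tfrac12\sqrt\lambda\,\rho(s). \tag{S8}
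$$

For (S6), let $\xi$ be a unit eigenvector of $H^{-1/2}S(x)H^{-1/2}$. The weights $W_i(z_i'H^{-1/2}\xi)^2$ sum to at most one. By Jensen's inequality, the fourth power of the eigenvalue is at most $\sum_iW_i(z_i'x)^4(z_i'H^{-1/2}\xi)^2$. Sum over an orthonormal eigenbasis and use $z_i'H^{-1}z_i\le B^2$.

For (S7), let $\nu=W_i\mu/EW_i$. Since $\log W_i$ is concave, the potential of $\nu$ has Hessian at least $H$. Write $\bar g=g-E_\nu g$, $m_4=E_\nu\bar g^4$ and $e_4=E_\nu|H^{-1/2}\nabla g|^4$. Applying (BL) to $\bar g^2$ and $\bar g$ gives

$$
m_4=\operatorname{var}_\nu(\bar g^2)+(E_\nu\bar g^2)^2\le4\sqrt{m_4e_4}+e_4,
$$

so $m_4\le18e_4$. Also $E_\nu(d\mu/d\nu)^2\le\kappa$ by (S1), and therefore $|Eg-E_\nu g|\le\sqrt\kappa\,e_4^{1/4}$. The triangle inequality in $L^4(\nu)$ proves (S7).

For (S8), put $A_t=(Ds\,H^{-1/2})(v_t)$. Then

$$
DRs(v)=\int_0^\infty\lambda e^{-\lambda t}E\{A_tH(v_t)^{1/2}J_t\mid v_0=v\}\,dt .
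$$

Apply Cauchy–Schwarz and (S2) to $\xi'(DRs)x$, and maximize over unit vectors $x$. This shows that

$$
(DRs)(DRs)'\preceq\frac\lambda4\int_0^\infty2\lambda e^{-2\lambda t}E(A_tA_t'\mid v_0)\,dt .
$$

The map $A\mapsto\operatorname{tr}(A^2)$ is increasing and convex on positive semidefinite matrices. Jensen's inequality and stationarity now give (S8).

**Step 3: an iteration with fixed mean.** On the square integrable fields with mean $a$, define

$$
\Phi s=(\lambda I+H)^{-1}(\lambda Rs+\nabla f+c_s),
$$

where the constant vector $c_s$ is chosen so that $E\Phi s=a$. It exists and is unique because $E(\lambda I+H)^{-1}$ is positive definite.

The difference $d=\Phi s-\Phi\tilde s$ has mean zero, so it is orthogonal to constants. Therefore

$$
(\lambda+1)\|d\|^2\le\langle d,(\lambda I+H)d\rangle=\lambda\langle d,R(s-\tilde s)\rangle\le\lambda\|d\|\,\|s-\tilde s\| .
$$

Thus $\Phi$ is a contraction with factor $\lambda/(\lambda+1)$. Let $s^*$ be its fixed point and put $r=Rs^*$, so that $s^*=r-\mathcal Lr/\lambda$. The fixed point equation is $-\mathcal Lr+Hs^*=\nabla f+c_{s^*}$.

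We compare it with (S3) by the usual argument for Yosida approximations (Brézis, 1973). Subtract the first equation of (S3) and pair with the mean zero field $s^*-w=(r-w)-\mathcal Lr/\lambda$. This gives

$$
\|s^*-w\|^2\le\langle\mathcal L(r-w),r-w\rangle+\frac{\langle\mathcal Lw,\mathcal Lr\rangle-\|\mathcal Lr\|^2}{\lambda}\le\frac{\|\mathcal Lw\|^2}{4\lambda}.
$$

Let $s_0=a$, $s_{j+1}=\Phi s_j$ and $m=\lceil\lambda\log\lambda\rceil$. Since $\|a-w\|\le1$ and $\{\lambda/(\lambda+1)\}^m\le\lambda^{-1/2}$, (S5) gives

$$
\|s_m-w\|\le C\lambda^{-1/2}. \tag{S9}
$$

**Step 4: the iterates have small derivatives.** Suppose that $\lambda\ge4(C_1B)^4$. Differentiating the definition of $s_{j+1}$ gives

$$
(\lambda I+H)Ds_{j+1}=\lambda DRs_j+G-S(s_{j+1}).
$$

Hence $Ds_{j+1}H^{-1/2}=KM$, where

$$
K=(\lambda I+H)^{-1}H^{1/2},\qquad M=H^{-1/2}\{\lambda DRs_j+G-S(s_{j+1})\}H^{-1/2}.
$$

The symmetric matrix $K$ has operator norm at most $1/(2\sqrt\lambda)$, and $KHK\preceq I$. Using $|M'x|^4\le|x|^2\,x'(MM')^2x$ with $x=Kz_i$, we obtain

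$$
\sum_iW_i|M'Kz_i|^4\le\frac{B^2}{4\lambda}\operatorname{tr}\{(MM')^2K(H-I)K\}\le\frac{B^2}{4\lambda}\|M\|_4^4 .
$$

The function $g=z_i's_{j+1}$ has mean $z_i'a$, and $H^{-1/2}\nabla g=M'Kz_i$. Summing (S7) over $i$ therefore gives

$$
\|s_{j+1}\|_W\le\|a\|_W+C_1\{B^2/(4\lambda)\}^{1/4}[M].
$$

In the other direction, (S6) and $H\succeq I$ give

$$
[M]\le\lambda[DRs_j]+\varepsilon+B^{1/2}\|s_{j+1}\|_W .
$$

Substitute the first bound into the second. The coefficient of $[M]$ on the right is $C_1B(4\lambda)^{-1/4}\le1/2$. Therefore $[M]\le2\lambda[DRs_j]+2\delta$, where $\delta=\varepsilon+B^{1/2}\|a\|_W\le C\sqrt\varepsilon$ by (S4). With (S8),

$$
\rho(s_{j+1})\le\frac{[M]}{2\sqrt\lambda}\le\frac\lambda2\rho(s_j)+\delta .
$$

Since $\rho(s_0)=0$, we conclude that

$$
\rho(s_m)\le C\sqrt\varepsilon\,\lambda^m. \tag{S10}
$$

**Step 5: conclusion.** Let $\Gamma=w'\nabla f$, so that $E\Gamma=\sigma^2$. Write $\omega=\omega(\varepsilon)$. We claim that

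$$
E|\Gamma-\sigma^2|\le C\omega,\qquad \max_i\|z_i'w\|\le C\omega. \tag{S11}
$$

The left sides are at most $2$ and $B$, so we may assume that $\varepsilon$ is small in terms of $B$. Take $\lambda=\omega^{-2}=\{\log(1/\varepsilon)\}^{2/3}$. Then $m\log\lambda=o\{\log(1/\varepsilon)\}$, and the right sides of (S9) and (S10) are both at most $C\omega$.

The gradient of $s_m'\nabla f$ is $Gs_m+(Ds_m)'\nabla f$. By (BL) and Hölder's inequality, the standard deviation of $s_m'\nabla f$ is at most $\varepsilon\|s_m\|+\rho(s_m)$. Likewise, that of $z_i's_m$ is at most $B\rho(s_m)$. Thus

$$
E|\Gamma-\sigma^2|\le2\|w-s_m\|+\varepsilon\|s_m\|+\rho(s_m),
$$

$$
\|z_i'w\|\le B\|w-s_m\|+\varepsilon+B\rho(s_m),
$$

which proves (S11).

Let $\bar f=f-Ef$. By (S3), $E\{\bar f\psi(\bar f)\}=E\{\Gamma\psi'(\bar f)\}$ for Lipschitz $C^1$ functions $\psi$. The characteristic function $\varphi$ of $\bar f$ therefore satisfies

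$$
|\varphi'(t)+\sigma^2t\varphi(t)|\le|t|\,E|\Gamma-\sigma^2|,
$$

and integration gives the first assertion. By Stein's lemma, the same identity bounds the total variation distance by $2E|\Gamma-\sigma^2|/\sigma^2$ (Chatterjee, 2009, Section 5). This gives the second assertion. ∎

### S2 Proofs of Propositions 2 and 3

**Proposition 2, (a) implies (b).** Normality under $\mu$ follows from Proposition 1 after rescaling $f$ by a constant.

The updated posterior is $\chi(\eta_i)\mu$, where $E\chi=1$ and $|\chi'|\le\chi$. Gaussian concentration, applied to $\log\chi$, bounds every moment of $\chi$. By (S3),

$$
E(\bar f\chi e^{\mathrm it\bar f})=\mathrm it\,E(\Gamma\chi e^{\mathrm it\bar f})+E\{\chi'(z_i'w)e^{\mathrm it\bar f}\}.
$$

The last term tends to zero by (S11). Also $\Gamma$ is bounded in $L^{4/3}$ and $\Gamma-\sigma^2\to0$ in $L^1$, so $E(\chi|\Gamma-\sigma^2|)\to0$ by interpolation and Hölder's inequality. As in Step 5, $E(\chi e^{\mathrm it\bar f})-e^{-\sigma^2t^2/2}\to0$.

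The argument for (S7) gives $E\bar f^4\le18E|\nabla f|^4$. Hence $E(\chi|\bar f|^3)$ is bounded, and the updated mean and variance differ from $Ef$ and $\sigma^2$ by $o(1)$.

**Proposition 2, (b) implies (a).** Suppose that $|\operatorname{cov}(f,\eta_i)|$ stays away from zero along a subsequence, for some choice of indices. The pairs $(\bar f,\eta_i-E\eta_i)$ have bounded fourth moments. Along a further subsequence they converge in law to $(F,U)$, with $EF=0$ and $E(FU)\ne0$. Since

$$
\int_{\mathbb R}\{\operatorname{expit}(U+t)-\operatorname{expit}(t)\}\,dt=U,
$$

there is a $t$ with $E\{F\operatorname{expit}(U+t)\}\ne0$.

Add an observation with offset $o=t-E\eta_i$. The two possible outcomes give limit laws for $\bar f$ whose means are nonzero and of opposite signs. The law of $F$ is a mixture of these two, and (b) makes all three laws normal. This is impossible, because the functions $x\mapsto e^{mx+s^2x^2/2}$ with distinct pairs $(m,s^2)$ are linearly independent. ∎

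**Proposition 3.** Let $f=t'\tilde T$ with $|t|=1$. By (BL), $\operatorname{var}(|v_g|^2)\le4E|v_g|^2$. Hence (A2) bounds $E|\nabla f|^4$, and therefore also $\operatorname{cov}(\tilde T)$. Moreover $\|G\|_4\le Ck_*^{-1/4}$. The first claim in (a) now follows from Proposition 1 and the Cramér–Wold device. The second follows from the first inequality in (S4), whose proof did not use the covariance hypothesis.

For (b), as long as some $i$ has $|\operatorname{cov}(\tilde T,\eta_i\mid\text{past})|>\varepsilon$, reveal $\eta_i$ for the first such $i$. Similar conditioning arguments appear in Montanari (2008) and Raghavendra and Tan (2012).

At each stage, the conditional law of $v$ has density proportional to $e^{-V}$ on an affine subspace. Take orthonormal coordinates centered at the point of the subspace nearest the origin. The conditional law then has the form (2) with the same $B$. This restriction does not increase $|\nabla f|$ or $\|G\|_4$.

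By (BL), the conditional variance of $\eta_i$ is at most $B^2$. Each revelation therefore lowers the expected trace of the conditional covariance of $\tilde T$ by at least $\varepsilon^2/B^2$. So the expected number of steps is at most $B^2\operatorname{tr}\operatorname{cov}(\tilde T)/\varepsilon^2$.

When the rule stops, put $A=\max\{1,E(|\nabla f|^4\mid\mathcal F)^{1/4}\}$ and apply Proposition 1 conditionally to $f/A$. For large $k_*$, the error in the characteristic function of $f$ at argument $x$ is at most $C\omega A^2x^2$. Since $EA^2\le C$, (b) follows. ∎

### S3 Proof of Proposition 4

Write $\mathbb E$ for expectation over both the data and the posterior. Under $\mathbb E$, the latent effects have their prior law. In particular, $\operatorname{cov}(\tilde T)=O_P(1)$.

**Case (a).** Let $\eta_*=\max_l|\eta_l|$. Since $W_l\ge n_le^{-\eta_*}/4$, (BL) gives

$$
\max_i\operatorname{var}(\eta_i)\le\max_iE(z_i'H^{-1}z_i)\le Cn^{-\gamma}Ee^{\eta_*}.
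$$

With $t=\sqrt{\log n}$, we have $\mathbb Ee^{\eta_*}\le(\sum_l\mathbb Ee^{t|\eta_l|})^{1/t}\le e^{C\sqrt{\log n}}$. The maximal variance thus tends to zero in probability, and Cauchy–Schwarz gives (A3).

**Cases (b) and (c).** Work in the coordinates $u$. The Hessian is then $H=\operatorname{diag}(\tau)+\sum_iW_iZ_i'Z_i$, where $\tau_g$ is repeated $k_g$ times. Put $\tau_*=\min_g\tau_g$. For $2<r\le4$, let $\delta=1-2/r$, let $|\cdot|_r$ be the $\ell^r$ norm, and set $\psi(x)_j=|x_j|^{r-2}x_j$. We seek $r$ such that

$$
\psi(x)'Hx\ge\tfrac12\tau_*|x|_r^r\quad\text{for all }x. \tag{S12}
$$

In case (c) this holds with $r=4$. Indeed, $\psi$ is odd and increasing in each coordinate, so $(Z_ix)\{Z_i\psi(x)\}\ge0$.

In case (b), let $d=(\log k_*)^\gamma$, so that the absolute off-diagonal row sums of $H$ are at most $Cd$. Put $t_j=|x_j|^{r/2}\operatorname{sign}(x_j)$. Summing over nonzero coordinates,

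$$
\psi(x)'Hx=\sum_{j,l}H_{jl}t_jt_l\cosh(\delta\log|t_j/t_l|).
$$

Since $\cosh(\delta s)-1\le\delta^2(\cosh s-1)$, this is at least

$$
t'Ht-\frac{\delta^2}2\sum_{j\ne l}|H_{jl}|(|t_j|-|t_l|)^2\ge(\tau_*-Cd\delta^2)|x|_r^r .
$$

Hence (S12) holds with $\delta=cd^{-1/2}$, for a small constant $c>0$.

By (S12), the derivative $J_t$ of the diffusion in these coordinates satisfies $|J_tx|_r\le e^{-\tau_*t/2}|x|_r$. The covariance formula in (S3), applied to each coordinate of $u$, reads $\operatorname{cov}(u,g)=\int_0^\infty E(J_t\nabla g)\,dt$, with $\nabla g$ evaluated at the starting point. Therefore

$$
|\operatorname{cov}(u,g)|_r\le(2/\tau_*)\,E|\nabla g|_r . \tag{S13}
$$

For a component $g$ of $\tilde T$, the leverage assumption and normal moments give $\mathbb E|\nabla g|_r\le Ck_*^{-\delta/2}$. This tends to zero in both cases. The absolute row sums of $Z$ are bounded, so (A3) follows. ∎

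### S4 Proof of Proposition 5

Let $K=4^m$ with $m\to\infty$. The first factor has effects $a_*,a_0,\dots,a_m$, $d_1,\dots,d_K$ and $e_1,\dots,e_K$. The second has $b_*,b_0,\dots,b_m$, and the third has $c_*,c_0,\dots,c_m$. The *heavy* cells are

$$
(a_*,b_*,c_*),\quad(d_j,b_*,c_*),\quad(a_l,b_*,c_l),\quad(a_*,b_l,c_l),\quad(a_{l+1},b_{l+1},c_l),
$$

for all admissible $j$ and $l$. There is also one Bernoulli trial in each cell $(e_j,b_m,c_*)$, and one in the cell $(a_0,b_*,c_*)$.

Fix $m$ and let the number of trials in the heavy cells increase. By martingale convergence, the posterior converges weakly, almost surely, to the posterior in which the heavy linear predictors are known exactly. We can choose the number of trials so that the two laws of $\tilde T_1$ are within $1/m$ with probability at least $1-1/m$. It therefore suffices to treat the exact case.

Apart from the $e_j$, the directions that leave all heavy predictors unchanged are given by

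$$
a_*=d_j=\xi/\sqrt K,\qquad b_*=\zeta/\sqrt m,\qquad c_*=-a_*-b_*,
$$

$$
a_l-a_*=b_l-b_*=c_*-c_l=2^{-l}x .
$$

The squared length of this vector converges, as a quadratic form, to $4x^2+\xi^2+2\zeta^2$. Decompose the effects into their projection on this subspace and the orthogonal part, which is known. The coordinates $(x,\xi,\zeta)$ of the projection are independent of the known part. They are centered normal, with covariance tending to $\operatorname{diag}(1/4,1,1/2)$.

With $s=x-\xi$, the Bernoulli trials have logits

$$
e_j+t+s/\sqrt K\quad(1\le j\le K),\qquad t_0+x .
$$

Here $t$ and $t_0$ are known, $t_0=O_P(1)$, and $t$ converges in law to $N(0,2)$.

Let $P(t)=E\operatorname{expit}(t+U)$ for $U\sim N(0,1)$, and let $\bar y$ be the mean of the first $K$ trials. Then $\sqrt K\{\bar y-P(t)\}=O_P(1)$. By tightness, it suffices to consider sequences of data along which this quantity, $t$, $t_0$ and the last outcome converge, with $t$ having a nonzero limit.

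Along such a sequence, the likelihood ratio of $s$ against $0$ from the first $K$ trials converges to $e^{\Delta s-\iota s^2/2}$, for some $\Delta$ and $\iota>0$. It is uniformly bounded, because the unrestricted binomial likelihood ratio is. So the posterior of $s$ converges to a density proportional to a normal density times

$$
s\mapsto E\big[\operatorname{expit}\{\pm(t_0+x)\}\mid s\big],\qquad x\mid s\sim N(s/5,1/5).
$$

This factor is bounded and strictly monotone. No ratio of two normal densities has both properties, so the limit law of $s$ is not normal.

Up to a known constant, the effects $a_*$, $a_l$ and $d_j$ contribute $O_P(m)=o_P(\sqrt K)$ to the sum of squares for the first factor. Given $s$, the $e_j$ are independent, and each has one of two densities according to its outcome. Let $M_y(t)$ be the second moment of $U$ given outcome $y$ of a trial with logit $t+U$. By the ordinary central limit theorem and a Taylor expansion, $K^{-1/2}\sum_je_j^2$ converges after centering to $\gamma s$ plus an independent normal variable, where

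$$
\gamma=PM_1'+(1-P)M_0'=-P'(M_1-M_0)=-\frac{P'P''}{P(1-P)} .
$$

The second equality comes from differentiating $PM_1+(1-P)M_0=1$. The third uses $E\{(U^2-1)\operatorname{expit}(t+U)\}=P''(t)$.

Now $P'$ is a symmetric, strictly log-concave density, so $\gamma\ne0$ when $t\ne0$. By Cramér's theorem, a sum of independent variables is normal only if both terms are. The limit of the centered $\tilde T_1$ is therefore not normal. The set of normal laws, including degenerate ones, is weakly closed, which finishes the proof. ∎

### S5 Proof of Proposition 6

Let $\mathbb P_b$ be the law of the data when $\alpha$ is replaced by $\alpha+b/\sqrt N$. Let $\mathbb P^+$ be its average over $b\sim N(0,I)$. Comparing the binomial laws given $u$ yields

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\sum_in_i(x_ib)^2/(8N).
$$

By convexity, $\mathrm{KL}(\mathbb P_0\|\mathbb P^+)$ is bounded. Events of vanishing $\mathbb P^+$-probability thus have vanishing $\mathbb P_0$-probability.

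Under $\mathbb P^+$, the measure $\mu^+$ is the true posterior. So the mean $m$ and covariance $\Sigma$ of $T^+$ under $\mu^+$ are bounded in probability under both laws. Boundedness of $m$ implies (A2) for $\mu^+$. Integration by parts and Cauchy–Schwarz show that the block of $\Sigma$ for $b$ satisfies $\Sigma_{00}\succeq(E\nabla_b^2V)^{-1}\succeq cI$ for some $c>0$.

By restricting to events of probability close to one, it suffices to consider sequences of data along which (A4) holds and $(m,\Sigma)$ converges. For part (b), we may also take the posteriors of $h$ to be tight.

**Part (a).** Proposition 1 shows that $T^+$ converges in law to a normal vector. Its linear components are 1-Lipschitz. The centered quadratic component in block $g$ is bounded in absolute value by $C\{|r_g|+(1+r_g^2)/\sqrt{k_g}\}$, where $r_g=|v_g|-E|v_g|$ is also 1-Lipschitz. By Gaussian concentration, every fixed exponential moment of $T^+$ is eventually bounded.

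Let $\mu_b^+$ be the marginal density of $b$, and define

$$
F(h)=\mu^+_b(h_0)\,E_{\mu^+}\big(e^{h_1'\tilde T}\mid b=h_0\big).
$$

Let $F_N$ be the same expression with $T^+$ replaced by a $N(m,\Sigma)$ vector. For fixed $h_1$, the measures $F\,dh_0$ and $F_N\,dh_0$ have the same weak limit.

For large $k_*$, the function $V-h_1'\tilde T$ is convex. So $F$ is log-concave in $h_0$, being a marginal of a log-concave function. Weak convergence of log-concave densities to a continuous density implies uniform convergence (Cule and Samworth, 2010, Proposition 2). Hence $F/F_N\to1$ pointwise. Also $F$ is uniformly bounded on bounded sets, because it is convex in $h_1$. When there is no $\alpha$, these statements are just convergence of moment generating functions.

Bayes' formula gives

$$
\Lambda(h)\propto F(h)\,e^{|h_0|^2/2}\big/E_{\text{prior}}e^{h_1'\tilde T},
$$

and the denominator tends to $e^{|h_1|^2/2}$ locally uniformly. This proves (a), with $\Delta$ and $\mathcal I$ defined by the quadratic polynomial

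$$
h'\Delta-h'\mathcal Ih/2=\log\{F_N(h)/F_N(0)\}+|h_0|^2/2-|h_1|^2/2 .
$$

**Part (b).** Let $Q$ be the limit of this polynomial. By (4) and continuity of the prior, the prior density of $h$ divided by its value at zero tends to one locally uniformly. By dominated convergence, the posterior restricted to any ball converges in total variation to the density proportional to $e^Q$ on that ball.

Tightness provides a ball that always has posterior mass at least $1/2$. The integral of $e^Q$ over any larger ball is then at most twice its integral over this one. Thus $e^Q$ is integrable, and the limit of $\mathcal I$ is positive definite. Letting the radius grow and using tightness again proves (b).

**Verification of (A4).** By the first paragraph, we may work under $\mathbb P^+$.

In case (a) of Proposition 4, use $\sum_iW_i(x_ib)^2/N\le C|b|^2$. It shows that the Hessian in $(b,v)$ dominates a constant multiple of $\operatorname{diag}(I,H)$. The variance bound of Section S3 therefore holds with an additional term $O(1/N)$.

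In case (b), for a component $f$ of $T^+$ and a coordinate $u^{(j)}$ of $u$, write

$$
\operatorname{cov}(f,u^{(j)})=E\operatorname{cov}(f,u^{(j)}\mid b)+\operatorname{cov}\{f,E(u^{(j)}\mid b)\}.
$$

The first term tends to zero in probability, uniformly in $j$, by (S13) applied given $b$.

For the second term, the derivative of $E(u\mid b)$ in a unit direction $\xi$ is $\operatorname{cov}(u,g\mid b)$, where $g=N^{-1/2}\sum_i(x_i\xi)(y_i-n_ip_i)$. With $d$, $r$ and $\delta$ as in Section S3, the entries of $\nabla_ug$ are at most $Cd/\sqrt N$ in absolute value, and their absolute sum is at most $C\sqrt N$. Hence

$$
|\nabla_ug|_r\le CdN^{-\delta/2}\le Cdk_*^{-\delta/2}\to0 .
$$

By (S13) and (BL), the second term also tends to zero uniformly in $j$. Finally, $x_ib/\sqrt N$ contributes $O_P(N^{-1/2})$ to $\operatorname{cov}(f,\eta_i)$. This proves (A4). ∎
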